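# The Kullback–Leibler cost of simplifying a high-dimensional pair-copula construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pair-copula construction (PCC) is simplified if its conditional copulas do not vary with the conditioning variables. The cost of this assumption is measured here by the infimum of the Kullback–Leibler divergence from the true copula to simplified PCCs whose pair-copula densities are unrestricted and chosen jointly. It is shown that the cost need not add up over the edges at which the assumption fails. On any regular vine in dimension $d$, it is $O(\ln d)$ for PCCs truncated at a fixed level whose low-dimensional margins are uniformly Lipschitz and bounded away from zero. For D-vines truncated at level two with a common conditional copula and finite entropy, the asymptotic cost is found exactly. It is $\ln m$ if that copula switches between $m$ distinct, equally likely, positive densities, and $\{1/2+o(1)\}\ln d$ under smoothness and non-degeneracy conditions. For any stationary process with continuous margins and finite information rate, the cost per variable tends to zero. The approximating pair-copulas oscillate rapidly, so the upper bounds do not concern fixed parametric families.

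*AMS subject classifications:* 62H05, 62B10, 62M10

*Keywords:* Conditional copulas; Kullback–Leibler divergence; Simplifying assumption; Stationary processes; Vines

## 1. Introduction

Pair-copula constructions (PCCs) describe the dependence between $d$ variables through $d(d-1)/2$ bivariate copulas attached to the edges of a regular vine [1,3,8]. Most of these copulas are conditional. Nearly all applications take them to be constant in the conditioning variables, and the resulting models are called simplified.

How much is lost in this way has long been debated. Hobæk Haff et al. [7] gave examples in which the approximation is good. Acar et al. [2] replied with a trivariate model in which a simplified fit misses the conditional dependence altogether, and they named higher-dimensional vines as the next step. Few classical families satisfy the assumption exactly [18], and Nagler and Czado [12] asked how large the error can be.

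The closest earlier results are due to Spanhel and Kurz [17] and Mroz et al. [10]. The former showed that the limit of the stepwise fit need not be the best simplified model in Kullback–Leibler divergence. The latter proved that simplified trivariate copulas are dense for the uniform metric, but nowhere dense for total variation and Kullback–Leibler divergence; see [11] for a review. These results do not say how the best attainable divergence grows with $d$. Derumigny [4] raises the question of growth with the dimension for scores defined edge by edge.

Given a copula density $f$ and a vine $\mathcal V$, define the *cost* of the simplifying assumption by

$$\Delta_{\mathcal V}(f)=\inf_g \mathrm{KL}(f\|g),\qquad \mathrm{KL}(f\|g)=\int f\ln (f/g).$$

Here $g$ ranges over the simplified PCCs on $\mathcal V$, with arbitrary pair-copula densities in all trees. In particular, $g$ has the same uniform margins as $f$.

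A test case is obtained by repeating the model of [2] along a D-vine:

$$f_d(\mathbf x)=\prod_{t=1}^{d-1}c_{t,t+1}(x_t,x_{t+1})\prod_{t=2}^{d-1}c(u_{t-1|t},u_{t+1|t};x_t), \tag{1}$$

where $u_{s|t}=\Pr(X_s\le x_s\mid X_t=x_t)$. Stepwise fitting of these two trees keeps the first one and replaces $c(\cdot,\cdot;z)$ by its average $\bar c$ over $z$. The resulting divergence is

$$(d-2)\int_0^1\mathrm{KL}\{c(\cdot,\cdot;z)\,\|\,\bar c\}\,dz .$$

The assumption fails at $d-2$ edges, each with its own conditioning variable. In view of [10], one would expect the cost to be of order $d$ as well.

This paper shows that the cost of (1) is $\{1/2+o(1)\}\ln d$, under regularity conditions met by the example of [2]. The upper bound comes from a general inequality, valid on every regular vine. If the conditional copulas depend on the conditioning variables through finitely many states, which can be updated along the vine, then one pays the logarithm of the number of states *once per tree*, however many edges the tree has.

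Section 2 recalls the required facts about vines, and Section 3 explains the mechanism through an example. The general inequality is proved in Section 4 and applied to truncated vines and stationary processes in Section 5. Section 6 gives matching lower bounds for (1). Section 7 shows that a free choice of vine does not remove the logarithm in general, and Section 8 discusses the scope of the findings. Regularity conditions and proofs of the lemmas are in the appendices.

Throughout, $f_S$ is the margin of $f$ on an index set $S$, $Da$ stands for $D\cup\{a\}$, $\|\cdot\|$ is the maximum norm, and $I$ denotes mutual information. The chain rule for KL and Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$ are used freely [6]. The data processing inequality gives, for any event $E$,

$$\mathrm{KL}(P\|Q)\ge P(E)\ln\{1/Q(E)\}-\mathrm{Ent}\{P(E)\}, \tag{2}$$

where $\mathrm{Ent}(p)=-p\ln p-(1-p)\ln(1-p)\le\ln 2$.

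## 2. PCCs on regular vines

Bivariate copula densities are taken in versions whose sections all integrate to one. For such a density $c$, put

$$H_c(u,v)=\Big(\int_0^u c(s,v)\,ds,\ \int_0^v c(u,t)\,dt\Big).$$

Tree $\ell$ of a regular vine has $d-\ell$ edges $e=(a,b|D)$, with $|D|=\ell-1$. A PCC is a density

$$q(\mathbf x)=\prod_{e}c_e(u_{a|D},u_{b|D};\mathbf x_D), \tag{3}$$

where $u_{a|\emptyset}=x_a$ and

$$(u_{a|Db},u_{b|Da})=H_{c_e(\cdot,\cdot;\mathbf x_D)}(u_{a|D},u_{b|D}).$$

Call $u_{a|D},u_{b|D}$ the *inputs* of $e$ and $u_{a|Db},u_{b|Da}$ its *outputs*. Each input of tree $\ell+1$ is an output of tree $\ell$. The PCC is simplified if no $c_e$ depends on $\mathbf x_D$. It is truncated at level $k$ if $c_e\equiv1$ beyond tree $k$.

The following facts are standard [3,5,8].

**(V1)** Every choice of pair-copulas makes (3) a copula density, and every copula density has this form. Under $q$, $u_{a|S}$ is the conditional distribution function of $X_a$ given $\mathbf X_S$. The margin on $D\cup\{a,b\}$ is the product of the factors whose indices lie in that set.

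**(V2)** The variables can be enumerated, and the predecessors of each variable $i$ arranged in a list $\pi_1,\pi_2,\ldots$ depending on $i$, so that the edges of the vine are exactly the $(i,\pi_\ell|\pi_1,\ldots,\pi_{\ell-1})$.

## 3. Why the cost need not accumulate

Consider (1) with independence copulas in the first tree, rescaled so that its margins are uniform on $[1,5]$. Let the conditional copula be $C_0$ when $x_t<3$ and $C_1$ when $x_t>3$, where $C_0$ and $C_1$ have arbitrary densities.

Define a simplified D-vine $g$, truncated at level two and with margins uniform on $[0,6]$, as follows.

(a) Each consecutive pair spreads mass $1/3$ uniformly on $[1,5]^2$. It spreads mass $1/6$ uniformly on each of $[1,3]\times[5,6]$, $[3,5]\times[0,1]$ and their two transposes.

(b) Each copula in the second tree is the ordinal sum [15] that places $C_0$ on $[0,1/2]^2$ and $C_1$ on $[1/2,1]^2$.

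If $x_t\in(1,3)$, the conditional distribution function of either neighbor maps $[1,5]$ affinely onto $[0,1/2]$. If $x_t\in(3,5)$, it maps $[1,5]$ onto $[1/2,1]$. The inputs of the second tree therefore reveal the regime, and the constant copula in (b) applies $C_0$ or $C_1$ as required. Once $(X_1,X_2)$ lies in $[1,5]^2$, the model follows the true chain forever. Hence $g=f_d/3$ on $[1,5]^d$, and $\mathrm{KL}(f_d\|g)=\ln3$ for every $d$.

This $g$ has the wrong margins, so it is not a competitor in the definition of $\Delta_{\mathcal V}$. The next section stores the regime in a distant digit of the inputs instead of the leading one. This can be done with exactly uniform margins, and repeated from tree to tree.

## 4. Simplifying a finite-state PCC

**Definition 1.** Let $M_1,\ldots,M_{d-2}$ be positive integers and set $M_0=M_{d-1}=1$. The PCC (3) has *state numbers* $M_1,\ldots,M_{d-2}$ if every set $S$ of the form $D$, $Da$ or $Db$ carries a measurable state $y_S=y_S(\mathbf x_S)\in\{0,\ldots,M_{|S|}-1\}$ such that, for each edge $e=(a,b|D)$:

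(i) $c_e(\cdot,\cdot;\mathbf x_D)=c_{e,y_D}$ depends on $\mathbf x_D$ only through $y_D$;

(ii) there are measurable maps $\lambda_{e,a},\lambda_{e,b}$ with $y_{Da}=\lambda_{e,a}(y_D,u_{a|D})$ and $y_{Db}=\lambda_{e,b}(y_D,u_{b|D})$, $q$-almost surely.

For positive integers $R$ and $M$, define the digit

$$\mathrm{dig}_{R,M}(u)=\lfloor MRu\rfloor \bmod M .$$

An *$N$-checkerboard* is a copula density that is constant on the cells of the grid of mesh $1/N$. A bivariate $N$-checkerboard is bounded by $N$.

The first lemma reads a state from the digits of the inputs and gains a factor $M$ in density. The second writes states into the digits of the outputs and loses a factor $M$. Both are proved in Appendix B.

**Lemma 1.** *Let $c_0,\ldots,c_{M-1}$ be bivariate $N$-checkerboards and let $R$ be a multiple of $N$. Set $c^\oplus(u,v)=Mc_y(u,v)$ if $\mathrm{dig}_{R,M}(u)=\mathrm{dig}_{R,M}(v)=y$, and $c^\oplus(u,v)=0$ if the digits differ. Then $c^\oplus$ is an $MR$-checkerboard. When both digits equal $y$,*

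$$\|H_{c^\oplus}(u,v)-H_{c_y}(u,v)\|\le N/R.$$

**Lemma 2.** *Let $c$ be a strictly positive bivariate checkerboard, and let $\alpha,\beta:[0,1]\to\{0,\ldots,M-1\}$ be constant on the intervals of its grid. Let $\varepsilon\in(0,1)$. For every sufficiently large $R$, there is a bounded copula density $\tilde c\ge(1-\varepsilon)c/M$ such that, outside a set of area at most $\varepsilon$, the pair $(\tilde u,\tilde v)=H_{\tilde c}(u,v)$ satisfies*

$$\|(\tilde u,\tilde v)-H_c(u,v)\|\le\varepsilon,\qquad \mathrm{dig}_{R,M}(\tilde u)=\beta(v),\qquad \mathrm{dig}_{R,M}(\tilde v)=\alpha(u).$$

In what follows, $\mathbf X$ has density $f$. The inputs and states of $q$, evaluated at $\mathbf X$, are written $U_{a|S}$ and $Y_S$. The inputs of the simplified PCC under construction are written $\tilde U_{a|S}$.

**Theorem 1.** *Let $q$ be a PCC on a regular vine $\mathcal V$ with state numbers $M_1,\ldots,M_{d-2}$. Let $f$ be a copula density under which the logarithm of each factor in (3) is integrable. For every $\delta>0$, there is a simplified PCC on $\mathcal V$ whose pair-copula densities $\tilde c_e$ are bounded and bounded away from zero, and such that for each edge $e$ of each tree $\ell$,*

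$$\mathrm E\ln\tilde c_e(\tilde U_{a|D},\tilde U_{b|D})\ge \mathrm E\ln c_{e,Y_D}(U_{a|D},U_{b|D})+\ln\frac{M_{\ell-1}}{M_\ell}-\delta. \tag{4}$$

*Consequently,*

$$\Delta_{\mathcal V}(f)\le \mathrm{KL}(f\|q)+\sum_{\ell=1}^{d-2}\ln M_\ell. \tag{5}$$

**Proof.** Inequality (5) follows on summing (4) over the edges and letting $\delta\to0$, because

$$\sum_{\ell=1}^{d-1}(d-\ell)\ln\frac{M_{\ell-1}}{M_\ell}=-\sum_{\ell=1}^{d-2}\ln M_\ell .$$

To obtain (4), the following claim is proved by induction on $\ell$.

*For every $\delta\in(0,1)$ and every integer $n_0\ge1$, one can choose the first $\ell$ trees and a multiple $R$ of $n_0$ so that (4) holds in these trees and, with probability at least $1-\delta$, all outputs of tree $\ell$ satisfy*

$$|\tilde U_{a|S}-U_{a|S}|\le\delta,\qquad \mathrm{dig}_{R,M_\ell}(\tilde U_{a|S})=Y_S. \tag{6}$$

For $\ell=0$, regard the $X_a$ as the outputs. The claim is then trivial. Assume it for $\ell-1$, and put $M=M_{\ell-1}$ and $\eta=\delta/6$. For an edge $e$ of tree $\ell$, abbreviate $(U_{a|D},U_{b|D},Y_D)$ to $(U,V,Y)$. The integrability assumption implies $f\ll q$. As $(U,V)$ has a density under $q$, it also has one under $f$.

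*Step 1: discretization.* For $N$ a power of two, let $c^N_{e,y}$ be the $N$-checkerboard obtained by averaging $c_{e,y}$ over cells. On each grid interval, let $\lambda^N_{e,a}(y,\cdot)$ equal the value that $\lambda_{e,a}(y,\cdot)$ takes on the largest part of that interval, with ties going to the smallest value. Define $\lambda^N_{e,b}$ in the same way.

By martingale convergence, $c^N_{e,y}\to c_{e,y}$ almost everywhere and in $L^1$. Hence $H_{c^N_{e,y}}\to H_{c_{e,y}}$ in $L^1$. Similarly, at almost every point, $\lambda^N=\lambda$ for all large $N$. Put

$$w=(1-\eta)Mc^N_{e,Y}(U,V)+\eta .$$

Since $\ln w\ge\ln\eta$, Fatou's lemma applies. One can thus fix $N\ge1/\eta$ such that, for all edges of tree $\ell$,

$$\mathrm E\ln w\ge \mathrm E\ln c_{e,Y}(U,V)+\ln M+\ln(1-\eta)-\eta. \tag{7}$$

Enlarging $N$ if necessary, there is also an event $\Omega_1$ of probability at least $1-\eta$ on which, for all these edges,

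$$\|H_{c^N_{e,Y}}(U,V)-H_{c_{e,Y}}(U,V)\|\le\eta,\qquad \lambda^N_{e,a}(Y,U)=Y_{Da},\qquad \lambda^N_{e,b}(Y,V)=Y_{Db}.$$

*Step 2: reading the old state.* Apply the induction hypothesis with $n_0=N^2$ and an accuracy $\delta'\le\eta/N$. This gives the first $\ell-1$ trees, an integer $R$, and inputs $(\tilde U,\tilde V)$ for each edge of tree $\ell$.

Let $\Omega_2$ be the event that (6) holds for tree $\ell-1$ with accuracy $\delta'$, and that no input $U$ or $V$ of tree $\ell$ is within $\delta'$ of a multiple of $1/N$. The second requirement does not involve the construction. One can therefore choose $\delta'$ beforehand so that

$$\Pr(\Omega_2^c)\{1+\ln(MN/\eta)\}\le\eta .$$

Form $c_e^\oplus$ from $c^N_{e,0},\ldots,c^N_{e,M-1}$ as in Lemma 1, and let $c_e^\circ=(1-\eta)c_e^\oplus+\eta$. On $\Omega_2$, the points $(\tilde U,\tilde V)$ and $(U,V)$ lie in the same cell of mesh $1/N$, and both $\tilde U$ and $\tilde V$ have digit $Y$. Thus $c_e^\circ(\tilde U,\tilde V)=w$ on $\Omega_2$. Both quantities always lie in $[\eta,MN]$, so

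$$\mathrm E\ln c_e^\circ(\tilde U,\tilde V)\ge\mathrm E\ln w-\eta. \tag{8}$$

The map $H_{c^N_{e,y}}$ is $N$-Lipschitz on each cell. Hence, on $\Omega_1\cap\Omega_2$,

$$\|H_{c_e^\circ}(\tilde U,\tilde V)-H_{c_{e,Y}}(U,V)\|\le\eta+N/R+N\delta'+\eta\le4\eta. \tag{9}$$

*Step 3: writing the new states.* Define

$$\alpha(u)=\lambda^N_{e,a}\{\mathrm{dig}_{R,M}(u),u\},\qquad \beta(v)=\lambda^N_{e,b}\{\mathrm{dig}_{R,M}(v),v\}.$$

These functions are constant on the grid intervals of $c_e^\circ$. On $\Omega_1\cap\Omega_2$, one has $\alpha(\tilde U)=Y_{Da}$ and $\beta(\tilde V)=Y_{Db}$.

The law of $(\tilde U,\tilde V)$ is now fixed, and it is absolutely continuous. Indeed, completing the first $\ell-1$ trees with independence copulas gives a strictly positive density under which this pair is uniform.

Let $\tilde c_e$ be given by Lemma 2, applied to $c_e^\circ,\alpha,\beta$ with $M_\ell$ in place of $M$. Take $\varepsilon\le\eta$ so small that, with probability at least $1-\eta$, no pair $(\tilde U,\tilde V)$ falls in its exceptional set. For all edges, use the same sufficiently large multiple of the prescribed $n_0$ as the new value of $R$.

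By (9), with probability at least $1-3\eta$, all outputs of tree $\ell$ are accurate to within $5\eta$ and carry the correct digits. This is (6). Finally, $\tilde c_e\ge(1-\eta)c_e^\circ/M_\ell$ everywhere. Together with (7) and (8), this gives (4), since $2\eta-2\ln(1-\eta)\le6\eta$. □

**Remark 1.** The copula $\tilde c_e$ is built from the $c_{e,y}$, the two update maps, and parameters common to the whole tree. Edges of a tree with identical data therefore receive identical copulas.

## 5. Truncated vines and stationary processes

Let $f$ be a copula density with $\int f\ln f<\infty$, and let $f^{[m]}$ be the $m$-checkerboard obtained by averaging $f$ over cells. Define

$$\tau_k=\sum_{e\text{ beyond tree }k}I(X_a;X_b\mid\mathbf X_D),\qquad \omega_k(m)=\max_S\mathrm{KL}(f_S\|f_S^{[m]}),$$

where $S=D\cup\{a,b\}$ ranges over the edges of the first $k$ trees. Thus $\tau_k$ is the error made by truncating the exact, non-simplified PCC at level $k$. The quantity $\omega_k(m)$ involves only margins of dimension at most $k+1$.

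**Theorem 2.** *For every such $f$, every regular vine, and all integers $1\le k\le d-1$ and $m\ge1$,*

$$\Delta_{\mathcal V}(f)\le\tau_k+d\,\omega_k(m)+\frac{k(k-1)}2\ln m.$$

*In particular, if the margins $f_S$ above are $L$-Lipschitz and bounded below by $\mu>0$, then*

$$\Delta_{\mathcal V}(f)\le\tau_k+\frac{L^2}{\mu}+\frac{k(k-1)}4\ln(4d).$$

**Proof.** Write $f^{[m]}$ as a PCC on $\mathcal V$, and let $q$ be its truncation at level $k$. Put $y_i=\lfloor mx_i\rfloor$. Take $y_S=(y_i)_{i\in S}$ as the state when $|S|\le k-1$, and a constant state otherwise.

The conditional copulas of a checkerboard depend on $\mathbf x_D$ only through $y_D$. Given $y_D$, the possible values of $y_a$ correspond to intervals of values of $u_{a|D}$ with disjoint interiors. Definition 1 therefore holds with $M_\ell=m^\ell$ for $\ell<k$ and $M_\ell=1$ for $\ell\ge k$.

Let $p$ denote the mass function of $(Y_1,\ldots,Y_d)$. In the first $k$ trees, the factor of $q$ at $e$ equals

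$$\frac{p(y_a,y_b\mid y_D)}{p(y_a\mid y_D)\,p(y_b\mid y_D)}$$

$f$-almost surely. Its logarithm is integrable, with mean $I(Y_a;Y_b\mid Y_D)$.

Let $T_i$ consist of the first $k$ entries of the list attached to $i$ in (V2), or of the whole list if it is shorter. By the chain rule,

$$\mathrm{KL}(f\|q)=\tau_k+\sum_i\{I(X_i;\mathbf X_{T_i})-I(Y_i;Y_{T_i})\}.$$

The $i$th summand equals

$$\mathrm{KL}(f_{T_i\cup\{i\}}\|f^{[m]}_{T_i\cup\{i\}})-\mathrm{KL}(f_{T_i}\|f^{[m]}_{T_i})\le\omega_k(m).$$

The first bound now follows from (5). For the second, bound KL by the chi-square divergence to get $\omega_k(m)\le L^2/(\mu m^2)$, and take $m=\lceil\sqrt d\,\rceil$. □

No smoothness is needed for a sublinear cost in the stationary case. Recall that a simplified D-vine with one copula per tree, truncated at level $k$, defines a stationary Markov process of order $k$ [13]. From now on, $\Delta$ without a subscript refers to the D-vine in the order $1,\ldots,d$.

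**Theorem 3.** *Let $(X_t)_{t\in\mathbb Z}$ be stationary with uniform margins and finite information rate $J=I(X_0;X_{-1},X_{-2},\ldots)$. For every $\varepsilon>0$, there is a stationary simplified D-vine process of some order $k$ whose transition density $g$ is bounded, is bounded away from zero, and satisfies*

$$\mathrm E\,\mathrm{KL}\{f(\cdot\mid X_{-1},X_{-2},\ldots)\,\|\,g(\cdot\mid X_{-1},\ldots,X_{-k})\}\le\varepsilon. \tag{10}$$

*Moreover, the density $f_d$ of $(X_1,\ldots,X_d)$ satisfies $\Delta(f_d)/d\to0$.*

**Proof.** Mutual information is the limit of its values along increasing finite partitions that generate the $\sigma$-fields [6]. Hence there are $k$ and $m$ such that $Y_t=\lfloor mX_t\rfloor$ satisfies

$$I(Y_0;Y_{-1},\ldots,Y_{-k})\ge J-\varepsilon/2 .$$

Apply Theorem 1 in dimension $k+1$ to $q=f_{k+1}^{[m]}$, with the states used in the previous proof and $\delta=\varepsilon/(2k)$. By stationarity and Remark 1, each tree receives a single copula.

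The transition density is the product of the $k$ factors involving the last variable, one from each tree. When (4) is summed over them, the terms $\ln(M_{\ell-1}/M_\ell)$ cancel. Therefore

$$\mathrm E\ln g(X_0\mid X_{-1},\ldots,X_{-k})\ge J-\varepsilon.$$

This is (10), because $J=\mathrm E\ln f(X_0\mid X_{-1},X_{-2},\ldots)$.

Now use the same copulas in dimension $d$. As $I(X_t;X_1,\ldots,X_{t-1})\le J$, each variable after the first $k$ contributes at most $\varepsilon$ to the divergence. The first $k$ contribute a finite constant. Thus $\limsup\Delta(f_d)/d\le\varepsilon$. □

## 6. The exact cost for second-order chains

Return to model (1), with any first-tree copulas such that $\int c_{t,t+1}\ln c_{t,t+1}<\infty$. Lower bounds must hold against all simplified D-vines $g$, including those that use all $d-1$ trees.

The idea is that certain residuals are independent of a central variable $X_j$ under $g$. If $g$ fits well, the same residuals locate $X_j$ under the truth. Three lemmas, proved in Appendix B, make this precise.

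For $s<j<t$, put $\mathbf X^-=(X_s,\ldots,X_{j-1})$ and $\mathbf X^+=(X_{j+1},\ldots,X_t)$. With $\tilde u$ denoting the conditional distribution functions of $g$, define the residuals

$$\mathbf W^-=(\tilde u_{i|i+1,\ldots,j})_{s\le i<j},\qquad \mathbf W^+=(\tilde u_{i|j,\ldots,i-1})_{j<i\le t}.$$

**Lemma 3.** *Under a simplified D-vine $g$, the pair $(\mathbf W^-,\mathbf W^+)$ has a density and is independent of $X_j$. Moreover, $\tilde u_{j-1|j,\ldots,t}$ and $\tilde u_{j+1|s,\ldots,j}$ are functions of this pair.*

Let $K(s,t)$ be the divergence from $f_d$ to $g$ for the margins on $\{s,\ldots,t\}$, and write $K=K(1,d)$.

**Lemma 4.** *Let $\gamma>0$ and suppose that $w=d\,4^{-K/\gamma}\ge5$. Then there are $s<j<t$ such that*

$$K(s,t)-K(s,j)\le\gamma,\qquad K(s,t)-K(j,t)\le\gamma, \tag{11}$$

$$\{K(s,j+1)-K(s,j)\}+\{K(j-1,t)-K(j,t)\}\le4K/w. \tag{12}$$

Write $H(u,v;z)=H_{c(\cdot,\cdot;z)}(u,v)$.

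**Lemma 5.** *Assume conditions (A1)–(A2) of Appendix A, and let $z_0\in(0,1)$ be such that $\partial_zc(\cdot,\cdot;z_0)$ is not identically zero. Then there are an integer $r$, a constant $\Lambda$, and a product $B\subset(0,1)^{1+2r}$ of non-empty open intervals, the first of which contains $z_0$, such that the map*

$$\Theta(z,\mathbf u,\mathbf v)=\{H(u_i,v_{i'};z)\}_{i,i'\le r}$$

*satisfies $|z-z'|\le\Lambda\|\Theta(z,\mathbf u,\mathbf v)-\Theta(z',\mathbf u',\mathbf v')\|$ for any two points of $B$.*

**Theorem 4.** *Let $f_d$ be given by (1), with $\int c_{t,t+1}\ln c_{t,t+1}<\infty$ for each $t$.*

*(a) Suppose that $c(\cdot,\cdot;z)=c_{\lfloor mz\rfloor}$, where $c_0,\ldots,c_{m-1}$ are strictly positive densities of distinct copulas and $\int c_y\ln c_y<\infty$. Then*

$$\Delta(f_d)\le\ln m\quad\text{for all }d\ge3,\qquad \lim_{d\to\infty}\Delta(f_d)=\ln m.$$

*(b) Suppose that conditions (A1)–(A4) of Appendix A hold. Then*

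$$\Delta(f_d)\le\tfrac12\ln d+O(1),\qquad \lim_{d\to\infty}\frac{\Delta(f_d)}{\ln d}=\frac12.$$

**Proof.** *Upper bounds.* Use the states $y_{\{t\}}=\lfloor mx_t\rfloor$, with $M_1=m$ and all other state numbers equal to one. In case (a), apply (5) with $q=f_d$.

In case (b), obtain $q$ from (1) by replacing the last argument of $c$ by the midpoint of its interval of length $1/m$. Condition (A4) gives the required integrability and $\mathrm{KL}(f_d\|q)\le Ld/m^2$. Take $m=\lceil\sqrt d\,\rceil$ in (5).

*A resampling experiment.* Fix a simplified $g$, and choose $s,j,t$ by Lemma 4. The number $\gamma$ and an integer $n$ will be specified below. Draw $(\mathbf X_1^-,Z,\mathbf X_1^+)$ from the margin on $\{s,\ldots,t\}$, where $Z=X_j$. For $i=2,\ldots,n$, draw $\mathbf X_i^-$ given $(Z,\mathbf X_{i-1}^+)$, and then $\mathbf X_i^+$ given $(\mathbf X_i^-,Z)$.

Let $P$ and $Q$ be the laws of this experiment when all draws use $f_d$ and $g$, respectively. Under $P$, every step preserves the margin of $f_d$. The chain rule and (11) give

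$$\mathrm{KL}(P\|Q)\le K+2n\gamma. \tag{13}$$

Let $\Xi=(\mathbf W_i^-,\mathbf W_i^+)_{i\le n}$ collect the residuals, always computed from $g$. Under $Q$ and given $Z$, the vectors $\mathbf X_i^\pm$ and $\mathbf W_i^\pm$ determine each other almost surely. Thus $\Xi$ is generated by alternate conditional sampling from the law in Lemma 3. It follows that, under $Q$, $\Xi$ has a density and is independent of the uniform variable $Z$.

Let $U_i$ and $V_i$ be the values of the true $u_{j-1|j}$ and $u_{j+1|j}$ at the $i$th draw. Under $P$ and given $Z=z$, the pairs $(U_i,V_i)$ form a stationary Markov chain with marginal density $c(\cdot,\cdot;z)$. Its transition density from $(u,v)$ to $(u',v')$ is

$$c(u',v;z)\,c(u',v';z)>0 .$$

The chain is therefore ergodic. Its law does not depend on $d$ or $g$.

*Lower bound in (a).* Fix $\delta\in(0,1/2)$. By ergodicity, the empirical copula of the $(U_i,V_i)$ converges to the copula with density $c_{\lfloor mZ\rfloor}$. Choose $n$ so that the nearest of the $m$ copulas, in the uniform metric, is the correct one with $P$-probability at least $1-\delta$. Call this event $E$.

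Given $Z$, both $u_{j-1|j}$ and $\tilde u_{j-1|j}$ are non-decreasing in $x_{j-1}$. Almost surely, neither has ties among the $n$ draws; for the latter, this follows from $P\ll Q$. The ranks of the $U_i$ can thus be computed from $\Xi$, and likewise those of the $V_i$. With the ranks computed in this way, $Q(E)=1/m$. By (2) and (13),

$$K+2n\gamma\ge(1-\delta)\ln m-\mathrm{Ent}(\delta).$$

Only models with $K\le\ln m+1$ need be considered. For fixed $\gamma$, Lemma 4 applies to all of them once $d$ is large. Let $d\to\infty$, then $\gamma\to0$, and then $\delta\to0$.

*Lower bound in (b).* One may assume $K\le\ln d$. Take $\gamma=\sqrt{\ln d}$. For large $d$, Lemma 4 applies, and the right-hand side of (12) is at most

$$\kappa=4^{1+\sqrt{\ln d}}\,(\ln d)/d.$$

Fix $\delta\in(0,1/3)$. By (A3) and Lemma 5, there are finitely many boxes $B$ whose first sides cover a set of measure at least $1-\delta$. By ergodicity and dominated convergence, one can choose $n$ so that the following has $P$-probability at least $1-2\delta$: for one of these boxes and some indices at most $n$,

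$$(Z,U_{i_1},\ldots,U_{i_r},V_{i'_1},\ldots,V_{i'_r})\in B. \tag{14}$$

Neither the boxes nor $n$ depend on $d$ or $g$.

Put $\varepsilon=(n\kappa/\delta)^{1/2}$. The two terms in (12) are the expected divergences between the conditional laws, under $f_d$ and $g$, of $X_{j+1}$ given $(\mathbf X^-,Z)$ and of $X_{j-1}$ given $(Z,\mathbf X^+)$. Apply the inequalities of Pinsker and Markov at the $2n$ conditioning values $(\mathbf X_i^-,Z)$ and $(Z,\mathbf X_i^+)$. With $P$-probability at least $1-\delta$, all $2n$ pairs of conditional distribution functions are at uniform distance less than $\varepsilon$.

Let $\hat H_{ii'}$ be the value of $(\tilde u_{j-1|j,\ldots,t},\tilde u_{j+1|s,\ldots,j})$ at $(\mathbf X_i^-,Z,\mathbf X_{i'}^+)$. By Lemma 3, it is a function of $\Xi$. Since $f_d$ is truncated at level two, the corresponding true value is $H(U_i,V_{i'};Z)$. On the event just described,

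$$\|\hat H_{ii'}-H(U_i,V_{i'};Z)\|<\varepsilon\quad\text{for all }i,i'\le n. \tag{15}$$

For each box and each choice of indices, consider the set of $z$ for which some $(z,\mathbf u,\mathbf v)\in B$ has $\Theta(z,\mathbf u,\mathbf v)$ at distance less than $\varepsilon$ from the corresponding subarray of $\hat H$. By Lemma 5, this set has diameter at most $2\Lambda\varepsilon$. The union $\mathcal N(\Xi)$ of these finitely many sets has measure at most $A\varepsilon$, where $A$ does not depend on $d$ or $g$.

Let $E=\{Z\in\mathcal N(\Xi)\}$. Independence gives $Q(E)\le A\varepsilon$, while (14) and (15) give $P(E)\ge1-3\delta$. By (2) and (13), for large $d$,

$$K+2n\sqrt{\ln d}\ge(1-3\delta)\ln\{1/(A\varepsilon)\}-\ln2 .$$

Since $\ln(1/\varepsilon)=\tfrac12\ln d-O(\sqrt{\ln d})$ and $\delta$ is arbitrary, the proof is complete. □

Part (a) shows that the term $\ln M_1$ in (5) cannot be reduced. In both parts, the limit does not depend on how strongly the simplifying assumption is violated.

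## 7. Changing the vine

In the data analysis of [2], a second vine is tried after the first one fails. The next result shows that even the best vine can have a cost of order $\ln d$. For $0<\theta\le1/6$, let

$$p(x,z,v)=1+\theta\sum_{k=1}^3\cos(k\pi x)\cos(k\pi z)\cos(k\pi v).$$

This is a symmetric copula density with pairwise independent components and values in $[1/2,3/2]$.

**Proposition 1.** *Let $f_d$ be the density of $d/3$ independent triples, each with density $p$. If $\theta$ is sufficiently small, then as $d\to\infty$ through multiples of three,*

$$\{\tfrac14-o(1)\}\ln d\le\min_{\mathcal V}\Delta_{\mathcal V}(f_d)\le\tfrac12\ln d+O(1).$$

**Proof.** The upper bound is Theorem 2 with $k=2$, on a D-vine that lists the triples consecutively.

For the lower bound, let $F_{z,v}$ be the distribution function with density $p(\cdot,z,v)$. Define an analytic map $\Gamma$ by

$$\Gamma_r(z,v_1,v_2)=F_{z,v_2}\circ F_{z,v_1}^{-1}(r/4),\qquad r=1,2,3.$$

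As $\theta\to0$, one has, together with first derivatives,

$$\Gamma_r=\frac r4+\theta\sum_{k=1}^3\frac{\sin(k\pi r/4)}{k\pi}\,\Psi_k+O(\theta^2),\qquad \Psi_k=\cos(k\pi z)\{\cos(k\pi v_2)-\cos(k\pi v_1)\}.$$

The matrix of sines is invertible. In the coordinates $a=\cos\pi z$, $b=\cos\pi v_2-\cos\pi v_1$ and $s=\cos\pi v_2+\cos\pi v_1$,

$$\Psi=\big(ab,\ 2(2a^2-1)bs,\ ab(4a^2-3)(3s^2+b^2-3)\big).$$

At $s=0$, its Jacobian is $\pm12ab^2(2a^2-1)(4a^2-b^2)$. Hence, for small $\theta$, the Jacobian of $\Gamma$ is not identically zero. By analyticity, it is non-zero almost everywhere. Given $\delta\in(0,1/2)$, finitely many open sets on which $\Gamma$ is bi-Lipschitz thus cover a volume at least $1-\delta$.

Let $g$ be simplified on any vine, with $K=\mathrm{KL}(f_d\|g)\le\ln d$. In the enumeration (V2), $d/3$ variables come last in their triple. By the chain rule, one of them, say $i$, has expected conditional divergence at most $3K/d$ given its predecessors.

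Let the two partners of $i$ be $\pi_\ell$ and $\pi_{\ell'}$, with $\ell<\ell'$. Put $T=\{\pi_1,\ldots,\pi_\ell\}$ and $Z=X_{\pi_\ell}$. Under $g$, the vector $\mathbf W=(\tilde u_{\pi_r|\pi_1,\ldots,\pi_{r-1}})_{r>\ell}$ is independent of $\mathbf X_T$. Because $g$ is simplified, its conditional distribution function of $X_i$ given all predecessors has the form $\varphi_{\mathbf W}(\tilde u_{i|T})$. Here $\varphi_{\mathbf W}$ is a continuous non-decreasing map of $[0,1]$ onto itself.

Draw $\mathbf X_T$, and then two conditionally independent copies of the other predecessors. The laws $P$ and $Q$ of this experiment under $f_d$ and $g$ satisfy $\mathrm{KL}(P\|Q)\le2K$. Let $V_1,V_2$ be the two copies of $X_{\pi_{\ell'}}$. Under $P$, the vector $(Z,V_1,V_2)$ is uniform. Using the smallest preimage, define

$$\hat\Gamma_r=\varphi_{\mathbf W_2}\circ\varphi_{\mathbf W_1}^{-1}(r/4).$$

Under $Q$, $\hat\Gamma$ is independent of $Z$.

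Put $\varepsilon=\{3\ln d/(\delta d)\}^{1/2}$. By the inequalities of Pinsker and Markov, with $P$-probability at least $1-\delta$, the two conditional distribution functions of $X_i$ under $g$ are uniformly within $\varepsilon$ of $F_{Z,V_1}$ and $F_{Z,V_2}$. Evaluate them at an $x_i$ for which $\tilde u_{i|T}=\varphi_{\mathbf W_1}^{-1}(r/4)$. As $F_{Z,V_2}\circ F_{Z,V_1}^{-1}$ is 3-Lipschitz, this gives $\|\hat\Gamma-\Gamma(Z,V_1,V_2)\|\le4\varepsilon$.

As in the proof of Theorem 4(b), $\hat\Gamma$ therefore determines a set of measure at most $A\varepsilon$ that contains $Z$ with $P$-probability at least $1-2\delta$. By (2),

$$2K\ge(1-2\delta)\ln\{1/(A\varepsilon)\}-\ln2 ,$$

where $A$ does not depend on $d$, $g$ or the vine. Let $d\to\infty$ and then $\delta\to0$. □

## 8. Conclusion and discussion

For the smooth truncated vines of Theorem 2 and the stationary processes of Theorem 3, the simplifying assumption has a vanishing likelihood cost per variable. For the chains of Theorem 4, its total cost is known to first order. The linear loss of the stepwise fit in Section 1 is therefore not forced by the assumption itself.

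This does not make the simplified model a faithful description of the data. In the setting of Theorem 4, take $n$ independent draws of $(X_{t-1},X_{t+1})$ given $X_t=z$. The law of their ranks is free of $z$ under every simplified D-vine, whereas under $f_d$ it depends on $z$ once $n$ is large. Each consecutive trivariate margin thus remains at a fixed positive total variation distance from the truth, and the warning of [2] stands. Log-likelihood per variable, optimized over all simplified models, fails to register this defect in high dimensions. This is an argument for edge-wise diagnostics such as those of [2,9].

The upper bounds are approximation results. They use rapidly oscillating pair-copulas and say nothing about the sample size needed to learn them. Two questions remain open: whether the factor $k(k-1)$ in Theorem 2 has the right order in $k$, and how large the cost can be for densities that admit no accurate truncation.

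## Appendix A

Let $C(u,v;z)$ be the copula with density $c(u,v;z)$ in (1). Subscripts on $C$ denote partial derivatives.

**(A1)** $C$ is three times continuously differentiable on $(0,1)^3$, and $c>0$ there.

**(A2)** For fixed $(u,z)$, the ratios $C_{uu}/c$ and $C_{uz}/c$ tend to zero as $v\to0$ and as $v\to1$. The same holds with the roles of $u$ and $v$ exchanged.

**(A3)** For almost every $z$, the function $\partial_zc(\cdot,\cdot;z)$ is not identically zero.

**(A4)** One has $\sup_z\iint c\ln c\,du\,dv<\infty$, and there is a constant $L$ such that $\mathrm{KL}\{c(\cdot,\cdot;z)\|c(\cdot,\cdot;z')\}\le L(z-z')^2$ for all $z,z'$.

If (A1) holds on the closed cube, then (A2) and (A4) follow. For (A2), note that $C_u=0$ at $v=0$ and $C_u=1$ at $v=1$. For (A4), bound KL by the chi-square divergence.

This covers the Frank copula with parameter $\theta(z)=(4z-2)^3$ used in [2]. Condition (A3) also holds for it, because its density at the origin, $\theta/(1-e^{-\theta})$, has a positive derivative in $\theta$.

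## Appendix B

**Proof of Lemma 1.** Let $v$ have digit $y$. On each interval $[i/R,(i+1)/R)$, the function $c_y(\cdot,v)$ is constant, and the points with digit $y$ occupy a fraction $1/M$. Hence $c^\oplus(\cdot,v)$ and $c_y(\cdot,v)$ have the same integral over this interval, and that integral is at most $N/R$. Their primitives therefore agree at multiples of $1/R$ and differ by at most $N/R$ elsewhere. The same argument applies to the other variable. □

**Proof of Lemma 2.** If $M=1$, take $\tilde c=c$. Otherwise, a small high-frequency corrugation is added to the copula, a device that goes back to Nash [14] in another context.

Let $\langle x\rangle\in[-1/2,1/2)$ be congruent to $x$ modulo one. Let $\sigma$ be the convolution of $\langle\cdot\rangle$ with a smooth even probability density supported on $[-\rho,\rho]$, where $\rho=\varepsilon/20$. Then $|\sigma|\le1/2$ and $\sigma'\le1$. Also, $\sigma(x)=\langle x\rangle$ whenever $x$ is farther than $\rho$ from $\mathbb Z+1/2$. As $\sigma$ has mean zero, it has a periodic primitive $\Sigma$.

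In each grid cell, choose a smooth function $\chi$ with values in $[0,1]$ and compact support in the interior of the cell. Require $\chi=1$ on an open set filling a fraction at least $1-\varepsilon/2$ of the cell.

On a given cell, $c$ equals a constant $\mu>0$, and $\alpha,\beta$ are constant. Put $(s,t)=R\,H_c(u,v)$, so that $s=R\mu u+\text{const}$ and $t=R\mu v+\text{const}$. With $a=(\alpha+1/2)/M$ and $b=(\beta+1/2)/M$, define

$$\Phi(u,v)=\frac{\chi(u,v)}{\mu R^2}\Big\{\Sigma(s+a)+\Sigma(t+b)-\Big(1-\frac1M\Big)\Sigma(s+t)\Big\}.$$

Doing so in every cell gives a smooth function $\Phi$ that vanishes near the grid lines. Set $\tilde c=c+\Phi_{uv}$. Its sections integrate to one, and

$$H_{\tilde c}=H_c+(\Phi_v,\Phi_u).$$

Uniformly on each cell,

$$\tilde c=\mu-\mu(1-1/M)\,\chi\,\sigma'(s+t)+O(1/R)\ge\mu/M-O(1/R).$$

For large $R$, $\tilde c$ is therefore a bounded copula density with $\tilde c\ge(1-\varepsilon)c/M$.

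Call a point regular if it lies in the open set where $\chi=1$ and if $s+a$, $t+b$ and $s+t$ are all farther than $\rho$ from $\mathbb Z+1/2$. As $R\to\infty$, the other points have total area at most $\varepsilon/2+6\rho+o(1)<\varepsilon$.

At a regular point, $\|H_{\tilde c}-H_c\|\le1/R$, and

$$R\tilde u=s+\langle t+b\rangle-\Big(1-\frac1M\Big)\langle s+t\rangle\equiv b+\frac{\langle s+t\rangle}{M}\pmod 1 .$$

The last expression lies strictly between $\beta/M$ and $(\beta+1)/M$. Hence $\mathrm{dig}_{R,M}(\tilde u)=\beta$. By symmetry, $\mathrm{dig}_{R,M}(\tilde v)=\alpha$. □

**Proof of Lemma 3.** Call the edge with conditioned pair $(i,i')$ *crossing* if $s\le i<j<i'\le t$. Its first input is a component of $\mathbf W^-$ if $i'=j+1$, and an output of the crossing edge $(i,i'-1)$ otherwise. Its second input is a component of $\mathbf W^+$ if $i=j-1$, and an output of the crossing edge $(i+1,i')$ otherwise.

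As $g$ is simplified, induction on $i'-i$ shows that all inputs and outputs of crossing edges are functions of $(\mathbf W^-,\mathbf W^+)$. The edges $(j-1,t)$ and $(s,j+1)$ give the second assertion.

The product of the crossing factors is likewise a function $\psi(\mathbf W^-,\mathbf W^+)$. By (V1), the conditional density of $(\mathbf X^-,\mathbf X^+)$ given $X_j=z$ is

$$g_{\{s,\ldots,j\}}(\mathbf x^-,z)\;g_{\{j,\ldots,t\}}(z,\mathbf x^+)\;\psi(\mathbf w^-,\mathbf w^+).$$

Under the product of the first two factors, the residuals are successive probability integral transforms, so they are uniform on a cube. Their conditional density under $g$ is therefore $\psi$, whatever the value of $z$. □

**Proof of Lemma 4.** The function $K(s,t)$ is non-negative and increases with the window $\{s,\ldots,t\}$. Start from $\{1,\ldots,d\}$. Whenever the current window has a subwindow with at least a quarter of its elements and a divergence smaller by more than $\gamma$, pass to that subwindow. The procedure stops after at most $K/\gamma$ steps, at a window $\{s,\ldots,t\}$ with $w'\ge w$ elements.

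There are at least $w'/2$ indices $j$ for which both $\{s,\ldots,j\}$ and $\{j,\ldots,t\}$ have at least $w'/4$ elements. All of them satisfy $s<j<t$ and (11). Over these indices, the left-hand sides of (12) telescope to a total of at most $2K$. One of them is thus at most $4K/w'$. □

**Proof of Lemma 5.** Fix sequences $(u_i)$ and $(v_i)$ that are dense in $(0,1)$. It suffices to show that, for some $r$, the differential of $\Theta$ at $(z_0,u_1,\ldots,u_r,v_1,\ldots,v_r)$ is injective. A continuously differentiable map is bi-Lipschitz near any such point.

Since $H=(C_v,C_u)$, a vector $(\zeta,\alpha_1,\ldots,\alpha_r,\beta_1,\ldots,\beta_r)$ is in the kernel if and only if

$$\zeta C_{uz}+\alpha_iC_{uu}+\beta_{i'}c=0,\qquad \zeta C_{vz}+\alpha_ic+\beta_{i'}C_{vv}=0 \tag{16}$$

at $(u_i,v_{i'};z_0)$ for all $i,i'\le r$. In that case $\beta_{i'}=\beta(v_{i'})$ and $\alpha_i=\alpha(u_i)$, where

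$$\beta(v)=-\frac{\zeta C_{uz}+\alpha_1C_{uu}}{c}(u_1,v;z_0),\qquad \alpha(u)=-\frac{\zeta C_{vz}+\beta(v_1)C_{vv}}{c}(u,v_1;z_0).$$

A kernel vector is thus determined by $(\zeta,\alpha_1)$. The kernels correspond to a decreasing sequence of subspaces of $\mathbb R^2$.

Suppose that none of these subspaces is trivial. They then share a non-zero element $(\zeta,\alpha_1)$. By continuity, (16) holds at every $(u,v)$ with $\alpha(u)$ and $\beta(v)$ in place of $\alpha_i$ and $\beta_{i'}$. Differentiate the first equation in $v$ and the second in $u$ to get

$$-\beta'(v)\,c=\zeta\,\partial_zc+\alpha(u)\,\partial_uc+\beta(v)\,\partial_vc=-\alpha'(u)\,c .$$

Hence $\alpha'(u)=\beta'(v)$ for all $u,v$, so both functions are affine. By (A2), they tend to zero at both ends of $(0,1)$ and therefore vanish. It follows that $\alpha_1=\alpha(u_1)=0$ and $\zeta\,\partial_zc(\cdot,\cdot;z_0)\equiv0$. Thus $\zeta=0$, a contradiction. □
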